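# On Stability Degrees That Cannot Be Perturbed Away

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gradation of Narter and Incer, a stable Hopf point has degree 2 and a stable Bautin point has degree 4. This suggests that high degrees require many parameters. We show that the number of parameters gives no general bound. There is an open set of 126-parameter families of smooth vector fields on $\mathbb R^6$ in which every family contains asymptotically stable equilibria of every real degree $m\ge4$, both attained and unattained, and of infinite degree. These equilibria have finite gain and are Hopf points in $1{:}1{:}1$ resonance. For $m>4$, those of attained degree can be chosen so that no matching lower Lyapunov inequality certifies the degree.

## I. Introduction

Narter and Incer [1] grade an asymptotically stable equilibrium by its rate of attraction. Degree $0$ means exponential decay, and degree $m>0$ means that the best algebraic bound has order $t^{-1/m}$. Their motivating examples come from bifurcation theory.

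At a supercritical Hopf point the radial equation begins with $\dot r=-r^3$, and the degree is 2. One parameter is needed to meet such a point persistently. With two parameters one meets Bautin points, where $\dot r=-r^5$ and the degree is 4.

The pattern continues as long as the critical spectrum is one simple imaginary pair. In a generic $k$-parameter family the first $k$ Lyapunov coefficients do not vanish together, so the degree is one of $2,4,\dots,2k$ [2], [3]. One might therefore expect the irregular cases of [1, Remark 3.6], an unattained degree or no finite degree at all, to disappear when a family is put in general position.

This expectation fails for three oscillators of equal frequency. Their two phase differences move on a torus. We arrange that the cubic radial rate has mean zero on this torus and that the quintic term is stabilizing, as at a Bautin point. A high harmonic of the cubic rate can still resonate with the phase motion at one small amplitude and almost cancel the damping there. Trajectories can then be delayed for as long as we choose, and this can be repeated at infinitely many amplitudes. Perturbing the family moves the parameter values at which this happens, but does not remove them.

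**Contributions.** We give an explicit two-parameter normal form whose degree is 4 for almost every parameter. For every continuous envelope that tends to zero more slowly than $t^{-1/4}$, a dense set of parameters has that envelope as its exact worst-case rate, in the sense of a limit superior. This holds after any sufficiently small change of the quintic normal-form terms and for arbitrary higher-order terms. We deduce that all degrees in $[4,\infty]$ are unavoidable in an open set of 126-parameter families. In the same families, the exactness certificate of [1] has no converse.

## II. Related Work

Degree estimates are a form of rational stability, whose Lyapunov theory is developed in [1], [4], [5]. That work characterizes the rate of a given system. We ask which rates persist in families.

The closest positive result we know is due to Gasanov [6, Theorem 2.1]. He considers two oscillatory modes without low-order resonance, with cubic dissipation vanishing on a ray. If the quintic coefficient on that ray is dissipative, his Lyapunov function yields a degree-4 estimate for every remainder. Theorem 3.3 shows that the analogous conclusion fails for three resonant modes.

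Stability itself admits no algebraic criterion [7] and no analytic criterion [8], and it is undecidable [9], [10]. These results concern whether an equilibrium is stable, and do not identify the decay rates that a family must contain. We use the same standard decomposition of a homogeneous field into a flow of directions and a radial rate as in [9].

The tools in our proof are classical. The reduction of a resonance to a pendulum with torque is standard in averaging theory [11]. Successive approximation by nearly rational frequencies follows the idea of Anosov and Katok [12]. The interplay of resonance and radial drift is central to Chenciner's study of degenerate Hopf bifurcations of maps [13]. We obtain trapped solutions by Ważewski's argument [14].

## III. Degrees at a Resonant Hopf Point

All systems below are autonomous, so the uniform and nonuniform notions of [1] coincide.

**Definition 3.1.** Following [1], a number $m>0$ is *admissible* for an equilibrium at the origin if there are $c,\alpha,r>0$ such that
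$$\|x(t)\|\le c\|x_0\|\bigl(1+m\alpha\|x_0\|^mt\bigr)^{-1/m}\qquad(\|x_0\|\le r,\ t\ge0).$$
For $m=0$ the bound is $c\|x_0\|e^{-\alpha t}$. The set $\mathcal D$ of admissible numbers is closed upward. The *degree* is $\inf\mathcal D$. It is *attained* if it lies in $\mathcal D$, and is infinite if $\mathcal D=\emptyset$. We say that the origin has *finite gain* if $\|x(t)\|\le c\|x_0\|$ for $\|x_0\|\le r$ and $t\ge0$.

Failure of finite gain makes $\mathcal D$ empty for a reason unrelated to decay. All our examples have finite gain, so their degrees are determined by
$$E(t):=\max_{\|x_0\|\le r}\|x(t)\|.$$

**Proposition 3.2.** *Suppose that the origin has finite gain and $E(t)\to0$. Then $m>0$ is admissible if and only if $E(t)=O(t^{-1/m})$.*

*Proof.* If $\|x(t)\|\le c\|x_0\|$ and $t\|x(t)\|^m\le C$, then
$$\|x(t)\|^m(1+\|x_0\|^mt)\le(c^m+C)\|x_0\|^m.$$
Conversely, a degree-$m$ estimate gives a uniform bound $O(t^{-1/m})$ on some ball. Since $E(t)\to0$, all solutions with $\|x_0\|\le r$ lie in that ball at a common time. ∎

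We now define the normal form. For $z=(z_0,z_1,z_2)\in\mathbb C^3$, put
$$s=\|z\|^2,\qquad H=4s-\operatorname{Re}(z_1\bar z_0+z_2\bar z_0),\qquad G=\tfrac12\operatorname{Im}(z_1\bar z_0).$$
Let $\lambda=(\rho,\nu)\in\Pi:=[0,1]\times[1,2]$. With $(\omega_0,\omega_1,\omega_2)=(0,1,\rho)$ and $(e_0,e_1,e_2)=(0,0,1)$, define
$$C_\rho(z)_j=z_j\Bigl(\tfrac12\bigl(G+s-3|z_j|^2\bigr)+i\omega_jH\Bigr),\qquad Q^0_\nu(z)_j=sH\,z_j\Bigl(-\frac\nu2+ie_j\Bigr).$$
Call a field *equivariant* if it commutes with all rotations $z\mapsto e^{it}z$. On a fixed ball about the origin, consider
$$\dot z=f_\lambda(z):=iz+C_\rho(z)+Q_\lambda(z)+R_\lambda(z)\tag{1}$$
under two assumptions.

- **(A1)** $Q_\lambda$ is an equivariant homogeneous quintic field, and the coefficients of $Q_\lambda-Q^0_\nu$ have $C^1(\Pi)$ norm at most $\varepsilon_0$.
- **(A2)** $R_\lambda(z)$ is continuous in $(\lambda,z)$, locally Lipschitz in $z$, and $O(\|z\|^6)$ uniformly in $\lambda$.

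No symmetry of $R_\lambda$ is assumed, and the constant in (A2) may be arbitrarily large.

**Theorem 3.3.** *There is $\varepsilon_0>0$ such that every family (1) satisfying (A1) and (A2) has the following properties.*

*(a) If $\rho$ is Diophantine, then $\mathcal D=[4,\infty)$ for every $\nu$.*

*(b) Let $w:[0,\infty)\to(0,\infty)$ be continuous, with $w(t)\to0$ and $t^{1/4}w(t)\to\infty$. For a dense set of $\lambda\in\Pi$, the origin is asymptotically stable with finite gain and, for some $r>0$,*
$$\limsup_{t\to\infty}\frac{E(t)}{w(t)}=1,\qquad\liminf_{t\to\infty}t^{1/4}E(t)<\infty.\tag{2}$$

Here *Diophantine* means that $|k_1+k_2\rho|\ge c|k|^{-e}$ for some $c,e>0$ and all nonzero $k\in\mathbb Z^2$, where $|k|=|k_1|+|k_2|$. Almost every $\rho$ is Diophantine. So is every irrational of *bounded type*, that is, with bounded partial quotients. The theorem is proved in Section IV.

**Corollary 3.4.** *In every such family, each of the possibilities*
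$$\mathcal D=[m,\infty)\ \ (m\ge4),\qquad\mathcal D=(m,\infty)\ \ (m\ge4),\qquad\mathcal D=\emptyset\tag{3}$$
*occurs on a dense subset of $\Pi$, at an asymptotically stable origin with finite gain.*

*Proof.* The set $[4,\infty)$ is given by part (a). For the others, apply part (b) and Proposition 3.2 with $w(t)=(1+t)^{-1/m}$, $(1+t)^{-1/m}\log(2+t)$, and $1/\log(2+t)$, respectively. ∎

Theorem 4.1 of [1] certifies an exact degree $m$ using a $C^1$ function $V(t,x)\asymp\|x\|^2$. Besides an upper bound on $\dot V$, it requires
$$\dot V\ge-cV^{1+m/2}\tag{4}$$
on a forward-invariant set whose nonzero points accumulate at the origin. The next result shows that this requirement is not necessary.

**Corollary 3.5.** *Let $m>4$. In every such family there is a dense set of parameters at which $\mathcal D=[m,\infty)$, but no function $V$ and invariant set as above satisfy (4).*

*Proof.* Take $w(t)=(1+t)^{-1/m}$. Integrating (4) would give solutions with arbitrarily small initial values and $\liminf t^{1/m}\|z(t)\|>0$. This contradicts the second relation in (2). ∎

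Because Theorem 3.3 allows every remainder, its conclusions survive arbitrary small perturbations of a larger family.

**Theorem 3.6.** *There is a nonempty $C^6$-open set of smooth families $\dot x=F(\mu,x)$, with $x$ in a closed ball of $\mathbb R^6$ and $\mu$ in a compact domain of $\mathbb R^{126}$, with the following property. Every family in the set realizes every possibility in (3) at an asymptotically stable equilibrium with finite gain and nonzero purely imaginary eigenvalues. For $\mathcal D=[m,\infty)$ with $m>4$, the equilibrium can be chosen to have no certificate (4).*

*Proof.* Start with
$$F_0(\mu,z)=iz+Nz+C(z)+Q^0_\nu(z),\qquad\mu=(N,C,\nu).$$
Here $N$ is a complex $3\times3$ matrix with $\operatorname{Im}\operatorname{tr}N=0$, which gives 17 real parameters. The field $C$ is any equivariant cubic. Each of its three components is a complex combination of the 18 monomials $z_az_b\bar z_c$, which gives 108 real parameters. Together with $\nu$ there are 126. Let $\mu$ range over a small compact neighborhood of $\{(0,C_\rho,\nu):(\rho,\nu)\in\Pi\}$.

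Let $F$ be $C^6$-close to $F_0$. The linear part is invertible, so the equilibrium persists, and we translate it to the origin. Consider the map
$$(c,X,N)\mapsto c\,e^X(i+N)e^{-X},$$
with $c$ real and $X$ conjugate-linear. Its differential at $(1,0,0)$ is $(\dot c,\dot X,\dot N)\mapsto i\dot c-2i\dot X+\dot N$, an isomorphism onto the real $6\times6$ matrices. After a linear change of coordinates and a constant rescaling of time, the linear part of $F$ is therefore $i+\tilde N(\mu)$, with $\tilde N$ $C^1$-close to $N$. The implicit function theorem solves $\tilde N=0$ for $N$ as a $C^1$-small function of $(C,\nu)$.

On this subfamily, take the Poincaré normal form through order five. Only equivariant terms remain, and these have odd order. Their coefficients are polynomials in the original Taylor coefficients, and the procedure leaves an equivariant field unchanged. Hence the resulting cubic term $\tilde C(C,\nu)$ and quintic term are $C^1$-close to $C$ and $Q^0_\nu$.

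Solve $\tilde C(C,\nu)=C_\rho$ for $C$. This gives a subfamily indexed by $\Pi$, of the form (1) and satisfying (A1) and (A2). Local diffeomorphisms and constant rescalings of time preserve $\mathcal D$, finite gain, and the existence of a certificate. Corollaries 3.4 and 3.5 now apply. ∎

## IV. Lyapunov Analysis

We first reduce (1) to equations for an amplitude and two phases. We then describe the effect of one resonance, and finally combine infinitely many.

### A. Reduced Equations

Write $\xi_j=|z_j|^2/s$, $h=\xi-(\frac13,\frac13,\frac13)$, and $d=H/s\in[3,5]$. For a function of the state, a prime denotes $H^{-1}\,d/dt$ along (1). The cubic term gives $\dot\xi_j=3s\,\xi_j(|\xi|^2-\xi_j)$. Since $|h|^2=|\xi|^2-\frac13$, we obtain
$$(\log s)'=\frac{G/s-3|h|^2}{d}+O(s),\qquad(|h|^2)'=-\frac6d\sum_j\xi_j\bigl(\xi_j-|\xi|^2\bigr)^2+O(s|h|).\tag{5}$$

On the cone $\mathcal N=\{|h|\le\frac13\}$ all $\xi_j$ are bounded away from zero. Thus, for some $c_0>0$,
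$$(|h|^2)'\le-c_0|h|^2+O(s^2)\quad\text{on }\mathcal N.\tag{6}$$
The phase differences $\theta_j=\arg(z_j\bar z_0)$, $j=1,2$, are smooth on $\mathcal N$. Put
$$\omega=(1,\rho),\qquad d_0(\theta)=4-\tfrac13(\cos\theta_1+\cos\theta_2),\qquad g=\frac{\sin\theta_1}{6d_0}=\tfrac12\partial_{\theta_1}\log d_0.$$
Expansion at $h=0$ gives, on $\mathcal N$,
$$\begin{aligned}
(\log s)'&=g(\theta)+\ell(\theta)\cdot h+sA^0(\theta)+O(|h|^2+s^{3/2}),\\
h'&=-h/d_0(\theta)+sJ(\theta)+O(|h|^2+s^{3/2}),\\
\theta'&=\omega+sB(\theta)+O(s|h|+s^{3/2}).
\end{aligned}$$
Here $\ell$ is a fixed smooth function. The triple $(A^0,J,B)$ depends linearly on $Q_\lambda$ and equals $(-\nu,0,(0,1))$ for $Q^0_\nu$. It is a function of $\theta$ by equivariance. The remainder $R_\lambda$ enters only through the terms $O(s^{3/2})$.

To remove $\ell\cdot h$, define
$$\beta(\theta)=\int_0^\infty\exp\Bigl(-\int_0^u\frac{du_1}{d_0(\theta+\omega u_1)}\Bigr)\ell(\theta+\omega u)\,du.$$
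This function is smooth, depends continuously on $\rho\in[0,1]$ in every $C^k$ norm, and solves $\omega\cdot\nabla\beta-\beta/d_0=-\ell$. With $v=se^{\beta\cdot h}$ and $A=A^0+\beta\cdot J$, we get
$$(\log v)'=g+vA+O(|h|^2+s^{3/2}),\qquad\theta'=\omega+vB+O(s|h|+s^{3/2}).\tag{7}$$

Let $\langle\cdot\rangle$ denote the mean over $\mathbb T^2$. Since $\langle g\rangle=0$, for Diophantine $\rho$ there is a unique smooth $U_\rho$ with
$$\omega\cdot\nabla U_\rho=g,\qquad\langle e^{U_\rho}\rangle=1.$$
Define the *damping* and the *twist* by
$$\alpha(\rho,\nu)=-\bigl\langle e^{U_\rho}(A+\operatorname{div}B)\bigr\rangle,\qquad\tau(\rho,\nu)=\bigl\langle e^{U_\rho}(B_2-\rho B_1)\bigr\rangle.$$
The weight $e^{U_\rho}$ is a probability density independent of $\nu$. Therefore $\alpha-\nu$, $\tau-1$, and their $\nu$-derivatives are $O(\varepsilon_0)$, uniformly over all Diophantine $\rho$. We fix $\varepsilon_0$ so small that
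$$\alpha,\tau\in[\tfrac12,3],\qquad\partial_\nu(\alpha/\tau)>0.\tag{8}$$

### B. One Resonance

A *gauge* is a smooth function $W$ on $\{0<s\le\sigma_*\}$ with $|W-\log s|\le L$. Thus $e^W$ has the quadratic bounds used in [1]. If $W'\le-cs$ along a solution on $[t_0,t]$, then $H\ge3s$ gives $\frac{d}{dt}e^{-2W}\ge6ce^{-2L}$. Consequently,
$$s(t)\le e^{2L}\bigl(6c(t-t_0)\bigr)^{-1/2}.\tag{9}$$

**Proposition 4.1.** *Fix $\Lambda>0$. There are constants $L,c_1>0$ and $K>1$, depending only on $\Lambda$ and the family, such that the following holds for every Diophantine $\rho\in(0,1)$ with $\sup|U_\rho|<\Lambda$.*

*(a) For some $\sigma_*>0$ and every $\nu$, the field $f_{(\rho,\nu)}$ has a gauge with $W'\le-c_1s$. It also has solutions with arbitrarily small initial values and $\liminf t^{1/2}s(t)>0$.*

*(b) Suppose that $\rho$ has bounded type and $\nu_*\in(1,2)$. There are $\sigma_*>0$, numbers $\rho_n\to\rho$ of bounded type with $\sup|U_{\rho_n}|<\Lambda$, and positive numbers $\delta_n\to0$ with the following properties. Write $\Sigma_n=\{\delta_n/K\le s\le K\delta_n\}$.*

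1. *For all large $n$ and all $\nu$, the field $f_{(\rho_n,\nu)}$ has a gauge with $W'\le-c_1s$ outside $\Sigma_n$.*
2. *For each $\nu>\nu_*$ there is $c_\nu>0$ such that, for all large $n$, this gauge satisfies $W'\le-c_\nu s$ throughout $\{0<s\le\sigma_*\}$.*
3. *For each $\nu<\nu_*$ and all large $n$, some solution of $f_{(\rho_n,\nu)}$ remains in $\Sigma_n$ for all $t\ge0$.*

*Proof sketch.* Take a convergent $p/q$ of $\rho$, and let $a$ be the amplitude of the harmonic $\sin(q\theta_2-p\theta_1)$ in $g$. Choose $\rho_n=p/q-\delta_n$ with $a/\delta_n$ close to $(\alpha/\tau)(\rho,\nu_*)$. Averaging the other harmonics leaves, to leading order,
$$(\log S)'=-a\sin\varphi-\alpha S,\qquad\varphi'=q(\tau S-\delta_n).$$
Away from $S=\delta_n/\tau$, the sine can be averaged as well. At that amplitude the damping dominates if $\nu>\nu_*$, while a saddle appears if $\nu<\nu_*$. The complete proof is in the Appendix. ∎

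The radius $\sigma_*$ depends on the arithmetic of $\rho$, but $L$, $K$, and $c_1$ do not. This is what preserves finite gain in the limit.

### C. Proof of Theorem 3.3

Part (a) follows from Proposition 4.1(a), estimate (9), and Proposition 3.2. Finite gain holds because the gauge decreases.

For part (b), fix $\lambda_0=(\rho_0,\nu_0)$ in the interior of $\Pi$, with $\rho_0$ of bounded type. Such points are dense, so it suffices to find the required parameter arbitrarily close to $\lambda_0$. Put $\Lambda=\sup|U_{\rho_0}|+1$, take $L,K,c_1$ from Proposition 4.1, and set
$$\Gamma=2K^2e^{4L},\qquad C_1=e^{2L}(6c_1)^{-1/2}.$$

Call $\lambda$ *guarded at* $\sigma$ if there is a compact domain with smooth boundary, on which $f_\lambda$ points strictly inward, that contains $\{s\le\sigma\}$ in its interior and lies in $\{s<\Gamma\sigma\}$. This condition is open in $(\lambda,\sigma)$.

A gauge as in Proposition 4.1(a) or (b1) makes the parameter guarded at every $\sigma\le\sigma_*/\Gamma$. Indeed, the choice of $\Gamma$ leaves room for an interval $[e^{c-L},e^{c+L}]\subset(\sigma,\Gamma\sigma)$ that avoids $[\delta_n/K,K\delta_n]$. The set $\{0\}\cup\{W\le c\}$ is then the required domain.

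Let $\sigma_0=\sigma_*/\Gamma$, with $\sigma_*$ from Proposition 4.1(a) for $\rho_0$. Write $E_\lambda$ for the function $E$ with $r^2=\sigma_0$. On the open set of parameters guarded at $\sigma_0$, it is jointly continuous in $(\lambda,t)$.

Call an interior parameter $\lambda=(\rho,\nu)$ *good* if:

- $\rho$ has bounded type and $\sup|U_\rho|<\Lambda$;
- $\lambda$ is guarded at every $\sigma\in(0,\sigma_0]$;
- $E_\lambda(t)\to0$.

The parameter $\lambda_0$ is good. The second condition implies
$$s(t)\le\Gamma s(0)\qquad(s(0)\le\sigma_0,\ t\ge0).\tag{10}$$
By Proposition 4.1(a) and (9), every good parameter satisfies
$$\limsup_{t\to\infty}t^{1/2}E_\lambda(t)^2\le C_1.\tag{11}$$

**Lemma 4.2.** *Let $\lambda$ be good. For every sufficiently large $T$, every neighborhood of $\lambda$ contains a good $\tilde\lambda$ with $\sup_{t\ge T}E_{\tilde\lambda}(t)/w(t)=1$.*

*Proof.* Write $\lambda=(\rho,\nu_*)$ and apply Proposition 4.1(b), decreasing $\sigma_*$ so that $\sigma_*\le\Gamma\sigma_0$. Choose $t_0$ with $E_\lambda(t_0)^2<\sigma_*/\Gamma$. Let $T>t_0$ be so large that
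$$C_1(t-t_0)^{-1/2}\le w(t)^2/4\qquad(t\ge T).\tag{12}$$

Shrink the given neighborhood so that its points are guarded at every $\sigma\in[\sigma_*/\Gamma,\sigma_0]$ and satisfy $E(t_0)^2<\sigma_*/\Gamma$. Choose $\nu_-<\nu_*<\nu_+$ such that the segment $\{\rho_n\}\times[\nu_-,\nu_+]$ lies in this neighborhood for large $n$. By (b1), its points are guarded at all $\sigma\le\sigma_0$. They therefore satisfy (10), and solutions starting in $\{s\le\sigma_0\}$ stay in $\{s\le\sigma_*\}$ after time $t_0$. Define
$$\Phi(\nu)=\sup_{t\ge T}\frac{E_{(\rho_n,\nu)}(t)}{w(t)}\in[0,\infty].$$

*The left endpoint.* By (b3) and $w(t)\to0$, we have $\Phi(\nu_-)=\infty$ for large $n$.

*The right endpoint.* Consider a solution for $\nu_+$ and a time $t\ge T$. If the solution avoids $\Sigma_n$ on $[t_0,t]$, then (9) and (12) give $s(t)\le w(t)^2/4$. Otherwise (10), (b2), and (9) give
$$s(t)\le\min\{\Gamma K\delta_n,\ C_+(t-t_0)^{-1/2}\},$$
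with $C_+$ independent of $n$. The second entry is below $w(t)^2/4$ after a time independent of $n$. Up to that time, the first entry is below $w(t)^2/4$ once $n$ is large. Thus $\Phi(\nu_+)\le\frac12$ for large $n$. Fix such an $n$.

*Continuity.* As a supremum of continuous functions, $\Phi$ is lower semicontinuous. It is therefore continuous wherever it is infinite. If $\Phi(\nu)<\infty$, then $E(t_1)^2<\delta_n/(K\Gamma)$ for some $t_1$, and the same holds for nearby $\nu$. By (10), the corresponding solutions stay below $\Sigma_n$ after time $t_1$. Hence $E(t)^2\le C_1(t-t_1)^{-1/2}$, and $E(t)/w(t)\to0$ uniformly for these $\nu$. It follows that $\Phi$ is continuous at $\nu$.

The intermediate value theorem gives $\nu$ with $\Phi(\nu)=1$. For this value $E(t)\to0$, so $(\rho_n,\nu)$ is good. ∎

We now construct good parameters $\lambda_j$, increasing times $T_j\to\infty$, and nested closed balls $\mathcal U_j$ centered at $\lambda_j$ with radii tending to zero. The first ball may be arbitrarily small.

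Given $\lambda_j$, use (11) to choose $T_j$ large enough for Lemma 4.2 and such that
$$E_{\lambda_j}(t)\le\tfrac12w(t)\quad(t\ge T_j),\qquad T_j^{1/2}E_{\lambda_j}(T_j)^2<C_1+1.$$
Choose $\mathcal U_j$ so small that all $\lambda\in\mathcal U_j$ are guarded at $\sigma_0$ and satisfy
$$|E_\lambda-E_{\lambda_j}|\le2^{-j}w\ \text{ on }[0,T_j],\qquad T_j^{1/2}E_\lambda(T_j)^2\le C_1+1.\tag{13}$$
Then take $\lambda_{j+1}$ in the interior of $\mathcal U_j$ from Lemma 4.2, with $T=T_j$.

Let $\lambda$ be the common point of the balls. The maximum of $E_{\lambda_{j+1}}/w$ on $[T_j,T_{j+1}]$ is 1, because this ratio is at most $\frac12$ afterward. By (13), the maximum of $E_\lambda/w$ on that interval differs from 1 by at most $2^{-j-1}$. This proves the first relation in (2), and the second follows directly from (13).

Finally, (10) passes to the limit by continuous dependence. The origin thus has finite gain, and it is attractive because $E_\lambda=O(w)$. ∎

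## V. Conclusion and Future Work

The correspondence between degree and codimension at simple Hopf points does not extend to resonant ones. A fixed number of parameters can force every degree from 4 to infinity. Unattained degrees, infinite degrees, and exact degrees without a matching lower certificate therefore cannot be excluded from the theory of [1] by assuming that a finite-parameter family is generic.

In the normal form, these cases occupy a dense set of measure zero, and the slow rate is seen along a sequence of times. We have not minimized the dimension or the number of parameters. It remains to find the smallest $k$ for which an open set of $k$-parameter families has unbounded degrees, and to decide whether two oscillators suffice.

## Appendix: Proof of Proposition 4.1

We prove (b) first. Constants in $O(\cdot)$ depend only on the family and $\Lambda$. Constants in $O_\rho(\cdot)$ may also depend on $\rho$ and $\nu_*$, but not on $n$ or $\nu$. The notation $o(1)$ refers to $n\to\infty$. Put $\kappa=(\alpha/\tau)(\rho,\nu_*)$.

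**Step 1: The resonant harmonic.** Expand
$$-\log\frac{d_0}4=\sum_{l\ge1}\frac1l\Bigl(\frac{\cos\theta_1+\cos\theta_2}{12}\Bigr)^l=\sum_{k\in\mathbb Z^2}c_ke^{ik\cdot\theta}.$$
All contributions to $c_k$ are nonnegative, and for $k\ne0$ the first occurs at $l=|k|$. Hence
$$24^{-|k|}\le|k|\,c_k\le2\cdot6^{-|k|},\qquad g=\tfrac12\sum_kk_1c_k\sin(k\cdot\theta).\tag{14}$$

Write $\rho=[0;b_1,b_2,\dots]$. We use odd $n$, so that the $n$th convergent $p/q$ exceeds $\rho$. Set $k_*=(-p,q)$ and $a=p\,c_{k_*}>0$. Let $P$ be the projection onto the Fourier modes in $\mathbb Zk_*\setminus\{0\}$.

By (14), $a$ is exponentially small in $q$. The higher multiples of $k_*$ contribute $O(36^{-|k_*|})=o(a)$ to $Pg$. Thus
$$Pg(\theta)=\gamma(k_*\cdot\theta),\qquad\gamma(\varphi)=-a\sin\varphi+o(a),\tag{15}$$
uniformly in $\varphi$. Let $\tilde\gamma=O(a)$ be the primitive of $\gamma$ with mean zero.

**Step 2: The new frequency.** Define
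$$\rho_n=[0;b_1,\dots,b_n,b,1,1,\dots],\qquad b=\Bigl\lceil\frac{\kappa}{q^2a}\Bigr\rceil,\qquad\delta=\delta_n=\frac pq-\rho_n>0.$$
Then $\rho_n\to\rho$. Since $b\to\infty$, we have $\delta=(1+o(1))/(q^2b)$, and so
$$a/\delta\to\kappa.\tag{16}$$

From now on $\omega=(1,\rho_n)$, and $A,B,\beta$ are evaluated at $(\rho_n,\nu)$. We claim that
$$|k\cdot\omega|\ge\frac1{(\max_ib_i+2)|k|}\qquad(k\notin\mathbb Zk_*).\tag{17}$$
This is clear if $k_2=0$. Otherwise reduce $-k_1/k_2$ to $\hat p/\hat q\ne p/q$, and use two standard facts [15]. If $\hat p/\hat q$ is not a convergent of $\rho_n$, then $|\hat q\rho_n-\hat p|\ge1/(2\hat q)$. If it is a convergent followed by the partial quotient $\hat b$, then $|\hat q\rho_n-\hat p|\ge1/((\hat b+2)\hat q)$. The large quotient $b$ follows only $p/q$, so (17) holds.

For a smooth function $u$ with Fourier coefficients $\hat u_k$, let
$$\mathcal Iu=\sum_{k\notin\mathbb Zk_*}\frac{\hat u_k}{ik\cdot\omega}e^{ik\cdot\theta},\qquad\text{so that}\quad\omega\cdot\nabla\mathcal Iu=u-\langle u\rangle-Pu.$$
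If $u$ is bounded in every $C^l$ norm independently of $n$, then so is $\mathcal Iu$, by (17). In that case also $\|Pu\|_{C^1}=O_\rho(1/q)$.

Put $U=\mathcal Ig+\text{const}$, with $\langle e^U\rangle=1$. Dominated convergence of the Fourier series gives $U\to U_\rho$ in every $C^l$ norm. Up to its normalizing constant, the full solution $U_{\rho_n}$ equals $U-\tilde\gamma(k_*\cdot\theta)/(q\delta)$. The last term is $O(1/q)$ by (16). Hence $U_{\rho_n}\to U_\rho$ uniformly, and both $\sup|U|$ and $\sup|U_{\rho_n}|$ are below $\Lambda$ for large $n$.

**Step 3: Averaging the other harmonics.** On $\mathcal N$, define
$$v_1=ve^{-U},\qquad\tilde A=e^U(A-B\cdot\nabla U),\qquad\tilde B=e^UB.$$
Let $\mathcal E$ denote any term of size $O_\rho\bigl((\sqrt s+1/q)(s+|h|^2)\bigr)$. This includes $O_\rho(s|h|+s^{3/2})$. By (7),
$$(\log v_1)'=Pg+v_1\tilde A+O(|h|^2)+\mathcal E,\qquad\theta'=\omega+v_1\tilde B+\mathcal E.$$
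For $u=\tilde A$ or $\tilde B$, the product rule gives
$$(v_1\mathcal Iu)'=v_1\bigl(u-\langle u\rangle-Pu\bigr)+O_\rho\bigl(s(a+s+|h|^2)\bigr)=v_1\bigl(u-\langle u\rangle\bigr)+\mathcal E.$$

Introduce
$$\log S=\log v_1-v_1\mathcal I\tilde A,\qquad\Theta=\theta-v_1\mathcal I\tilde B,\qquad\varphi=k_*\cdot\Theta.$$
For small $v_1$, the map $(\log v_1,\theta)\mapsto(\log S,\Theta)$ is a change of coordinates $C^1$-close to the identity. Moreover, $S-v_1=O_\rho(s^2)$ and $Pg(\Theta)-Pg(\theta)=O_\rho(s/q)$. Therefore
$$(\log S)'=\gamma(\varphi)-\alpha_nS+O(|h|^2)+\mathcal E,\qquad\varphi'=q(\tau_nS-\delta+\mathcal E),\tag{18}$$
where $\alpha_n=-\langle\tilde A\rangle$ and $\tau_n=\langle\tilde B_2-(p/q)\tilde B_1\rangle$.

Integration by parts gives $\langle\tilde A\rangle=\langle e^U(A+\operatorname{div}B)\rangle$. Thus $\alpha_n\to\alpha(\rho,\nu)$ and $\tau_n\to\tau(\rho,\nu)$, uniformly in $\nu$.

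For $s$ below a threshold depending on $\rho$, we have
$$\log S-\log s=\beta\cdot h-U+O_\rho(s)=O(1).$$
Put $y=\tau_nS/\delta$. By (8), we can choose $K$, depending only on the family and $\Lambda$, so that $\{\frac12\le y\le2\}\subset\Sigma_n$.

**Step 4: Averaging the resonant harmonic away from $y=1$.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac16]$ and to 0 on $[\frac13,\infty)$. Define
$$\psi(y)=\chi\bigl(q^{1/4}|y-1|\bigr),\qquad\zeta(y)=\frac{1-\psi(y)}{y-1},\qquad Z=\frac{\tilde\gamma(\varphi)\zeta(y)}{q\delta}.$$
The function $\zeta$ is smooth, and
$$\zeta=O(q^{1/4}),\qquad|\zeta|\le1\ \text{ for }y\ge2,\qquad y\,\partial_y\zeta=O\bigl(q^{1/2}\min\{y,1\}\bigr).$$
In particular $Z=O(q^{-3/4})$. By (18),
$$Z'=(1-\psi)\gamma+\frac{\gamma\zeta}{\delta}\,\mathcal E+\frac{\tilde\gamma\,y\,\partial_y\zeta}{q\delta}\,(\log S)'.$$

If $y\ge2$, the second term is of type $\mathcal E$. If $y\le2$, then $s=O(\delta)$ is exponentially small in $q$, and that term is $O_\rho(q^{-3/4}(s+|h|^2))$. Since $ay=O(s)$, the third term is
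$$O_\rho\bigl(q^{-1/2}\min\{y,1\}(a+s+|h|^2)\bigr)=O_\rho\bigl(q^{-1/2}(s+|h|^2)\bigr).$$
Consequently,
$$(\log S-Z)'=\psi\gamma-\alpha_nS+O(|h|^2)+O_\rho\bigl((\sqrt s+q^{-1/2})(s+|h|^2)\bigr).\tag{19}$$

**Step 5: The gauge.** Set
$$W=\log s+\chi(|h|)\,(\log S-Z-\log s)+M|h|^2,$$
with the middle term extended by zero outside $\mathcal N$. We choose $M$ large in terms of the family and $\Lambda$, then $\sigma_*$ small, and then $n$ large. We have $|W-\log s|\le L$ with $L$ depending only on the family and $\Lambda$. There are three regions to check.

*If $|h|\ge\frac13$,* then (5) and $|G|\le s/4$ give $W'\le-\frac1{60}+O(Ms)$.

*If $\frac16\le|h|\le\frac13$,* then (5) and (19) show that the first two terms of $W$ have derivative $O(1)$. By (6), a large $M$ gives $W'\le-1$.

*If $|h|\le\frac16$,* then (6) and (19) give, for large $M$,
$$W'\le\psi|\gamma|-\alpha_nS+O_\rho\bigl((\sqrt s+q^{-1/2})s\bigr).\tag{20}$$

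Outside $\Sigma_n$ we have $\psi=0$. Since $\alpha_n\ge\frac13$ and $\log(S/s)=O(1)$, assertion (b1) follows, with $c_1$ depending only on the family and $\Lambda$.

On $\Sigma_n$, the error in (20) is $o(1)S$. On the support of $\psi$ we have $y=1+o(1)$, so (15) and (16) give $|\gamma|\le(\kappa\tau(\rho,\nu)+o(1))S$. Thus, on $\Sigma_n\cap\{|h|\le\frac16\}$,
$$W'\le-\bigl(\alpha(\rho,\nu)-\kappa\tau(\rho,\nu)+o(1)\bigr)S.$$
For $\nu>\nu_*$, we have $\alpha-\kappa\tau>0$ by (8). This proves (b2).

**Step 6: A trapped solution.** Fix $\nu<\nu_*$, so that $\kappa_1:=(\alpha/\tau)(\rho,\nu)$ lies in $(0,\kappa)$. Put $Y=\sqrt q\,(y-1)$, and consider the region $|Y|\le1$, $|h|\le\delta^{3/4}$. It lies in $\Sigma_n$ for large $n$. By (6), solutions cannot leave it through $|h|=\delta^{3/4}$.

In this region $\mathcal E=O_\rho(\delta/q)$ and $|h|^2=o(\delta)$. In the time $u$ given by $du=\sqrt q\,\delta H\,dt$, equations (15), (16), and (18) yield
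$$\frac{d\varphi}{du}=Y+o(1),\qquad\frac{dY}{du}=-\kappa\sin\varphi-\kappa_1+o(1),\tag{21}$$
uniformly in the remaining coordinates.

The limiting planar system has a hyperbolic saddle at $Y=0$, $\sin\varphi=-\kappa_1/\kappa$, $\cos\varphi<0$. Choose a small parallelogram about it, with sides parallel to its eigendirections. The limiting field points strictly outward across two opposite sides and strictly inward across the other two. For large $n$, the same holds for (21).

Take a path of initial states with $h=0$ that lies over the parallelogram and joins its two exit sides. The points of the path whose solutions first leave through a given exit side form a relatively open set. These two sets are nonempty and disjoint. By connectedness, some solution never leaves. This proves (b3).

**Step 7: Part (a).** Keep the frequency $\omega=(1,\rho)$. Take $P=0$, and let the sum defining $\mathcal I$ run over all $k\ne0$. It preserves smoothness because $\rho$ is Diophantine. Steps 3 and 5 then apply with $U=U_\rho$, $\gamma=Z=0$, and all terms involving $a$ or $q$ omitted. They give a gauge with $W'\le-c_1s$, together with
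$$(\log S)'=-\alpha S+O(|h|^2)+O_\rho\bigl(\sqrt s\,(s+|h|^2)\bigr).$$

Small solutions remain small because the gauge decreases. On $\{|h|^2\le S\}$ we have $(\log S)'=O_\rho(S)$. On its boundary, (6) gives
$$(|h|^2/S)'\le-c_0+O_\rho(s)<0,$$
so small solutions starting in this set remain in it. Along them $\dot S\ge-CS^3$ for some $C>0$. Hence $\liminf t^{1/2}s(t)>0$, which completes the proof. ∎
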